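# Lower Stackelberg equilibria: a characterization of robust stability and Hölder rates in piecewise polynomial games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan showed that lower Stackelberg equilibria are stable when the action sets converge and the costs converge continuously. We improve this theorem in two directions.

First, for a continuous two-level game on compact metric spaces, we give weaker conditions that imply stability, even after arbitrary continuous functions are added to the costs. These conditions are also necessary for this robust form of stability, provided that the leader has at least two actions and her perturbed costs are uniformly bounded.

Secondly, we consider continuous games with $k\ge2$ levels, action dimensions $N_1,\dots,N_k$ and piecewise polynomial data of degree $d\ge2$. After an arbitrary perturbation of size $\delta$, every equilibrium lies within $O(\delta^{1/\alpha})$ of the original equilibrium set, where $\alpha=(6d)^{2(N_1+2)\cdots(N_k+2)}$. No $\alpha<d^{2N_1\cdots N_k}$ works for all such games.

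**Keywords:** Bilevel optimization; lower Stackelberg equilibrium; subgame perfect Nash equilibrium; stability under perturbation; Hölder error bound.

## 1 Introduction

In a bilevel problem a leader chooses an action, and a follower observes it and minimizes his own cost. If the follower has several best replies, the leader may plan for the best of them or for the worst. Neither the optimistic nor the pessimistic solutions obtained in this way are stable under perturbation.

A weaker concept behaves better. A *lower Stackelberg equilibrium* (LSE) is a pair of actions in which the follower replies optimally and the leader pays no more than her pessimistic value. The notion is due to Loridan and Morgan [19], and it appears in Dempe [12] as *lower optimal solution*. Caruso, Ceparano and Morgan [7] proved that LSEs are stable and that, in continuous games, they are the outcomes of the subgame perfect Nash equilibria (SPNEs). The second result has since been extended to several followers [8]. Table 1 lists the closest limit theorems.

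| | Setting | Result |
|---|---|---|
| Loridan and Morgan [20]; Dempe [12] | two levels; Tikhonov regularization, or convergent smooth data | limits of pessimistic, or optimistic, equilibria are LSEs |
| Hellwig et al. [16]; Börgers [3] | continuous multistage games; discretized or convergent data | limits of SPNE-outcomes are SPNE-outcomes |
| Caruso, Ceparano and Morgan [6, 7] | two levels; convergent action sets and costs | stability of SPNE-outcomes and of LSEs |

*Table 1: Limit theorems for LSEs and SPNE-outcomes.*

Related results concern pessimistic values [18], equilibrium payoffs in games with uncertainty [15], and relaxed optimistic problems [23]. To our knowledge, none of these works gives necessary conditions for the stability of LSEs, or a rate. We address both questions.

- *Which perturbations are admissible?* We call stability *robust* if it persists when the same continuous functions are added to the original and to the perturbed costs. For a continuous two-level limit game on compact spaces, Theorem 3.1 gives three conditions that imply robust stability. They allow oscillating costs and follower's action sets that do not converge to the original ones. They are necessary when the leader has at least two actions and her perturbed costs are uniformly bounded.

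- *How far can equilibria move?* Consider continuous games with $k\ge2$ levels and piecewise polynomial data of degree $d\ge2$. Let $\alpha^*$ be the infimum of the $\alpha$ such that, in every such game, perturbations of size $\delta$ keep all equilibria within $O(\delta^{1/\alpha})$ of the original ones. Theorems 4.1 and 4.2 give
$$d^{\,2N_1\cdots N_k}\le\alpha^*\le(6d)^{2(N_1+2)\cdots(N_k+2)}.\tag{1}$$
Hence $\log\alpha^*=(2+o(1))N_1\cdots N_k\log d$ when $k$ is fixed and $d$ and all the $N_i$ tend to infinity. No convexity or uniqueness of best replies is assumed, and the perturbed games need not be continuous.

The existence of some Hölder exponent is to be expected from the Łojasiewicz inequality, so the content of (1) is its size. For semialgebraic functions of $N$ variables, Basu and Mohammad-Nezhad [1] place the worst Łojasiewicz exponent between $d^N$ and $(8d)^{2(N+7)}$. Products of dimensions occur in degree bounds for quantifier elimination [2], and in the error bounds of Li, Mordukhovich, Nghia and Pham [17] for suprema of polynomials. Those results do not treat equilibria. The factor $2$ in (1) reflects two effects that compound: a perturbation can raise the pessimistic value, and the higher value then admits distant equilibria.

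Section 2 recalls the known results. Section 3 characterizes robust stability, Section 4 proves (1), and Section 5 lists what remains open.

## 2 Starting point: known stability results

All players minimize, and $\sup\emptyset=-\infty$. The symbols Liminf, Limsup and Lim denote Painlevé–Kuratowski limits. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm of a function.

### 2.1 On games with two levels

In a game $\Gamma=\langle X,\mathcal Y,l,f\rangle$ the leader chooses $x\in X\ne\emptyset$, the follower chooses $y\in\mathcal Y(x)\neq\emptyset$, and their costs are $l(x,y)$ and $f(x,y)$. For $\varepsilon\ge0$ set
$$\Psi^\varepsilon(x)=\Big\{y\in\mathcal Y(x): f(x,y)\le\inf_{\mathcal Y(x)}f(x,\cdot)+\varepsilon\Big\},\qquad v^\varepsilon=\inf_{x\in X}\sup_{y\in\Psi^\varepsilon(x)}l(x,y),$$
$$\mathcal E^\varepsilon(\Gamma)=\{(x,y):x\in X,\ y\in\Psi^\varepsilon(x),\ l(x,y)\le v^\varepsilon+\varepsilon\}.$$
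The set $\mathcal E^\varepsilon(\Gamma)$ increases with $\varepsilon$, and $\mathcal E(\Gamma)=\mathcal E^0(\Gamma)$ is the set of LSEs.

**Theorem 2.1** (Theorem 3.1 in [7]). *Let $\Gamma$ and $\Gamma_n=\langle X_n,\mathcal Y_n,l_n,f_n\rangle$ be games in Euclidean spaces. Assume that:*

- *$\operatorname{Liminf}X_n=X$;*
- *all the sets $\mathcal Y_n(x)$ lie in one compact set, and $\operatorname{Lim}\mathcal Y_n(x_n)=\mathcal Y(x)$ whenever $x_n\to x$;*
- *$l_n(z_n)\to l(z)$ and $f_n(z_n)\to f(z)$ whenever $z_n\to z$.*

*Then $\operatorname{Liminf}\mathcal E(\Gamma_n)\subseteq\mathcal E(\Gamma)$.*

**Remark 2.1** The working paper [7] asks only for $\mathcal Y(x)\subseteq\operatorname{Liminf}\mathcal Y_n(x_n)$. This does not ensure that the limit is feasible: take $\mathcal Y_n\equiv[0,1]$, $\mathcal Y\equiv\{0\}$ and $f_n=f=-y$. We have therefore stated the theorem with full convergence.

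### 2.2 On games with several levels

In a *$k$-level game* the players $1,\dots,k$ move in turn. Let $H_1=\{\emptyset\}$. After a history $h\in H_i$, player $i$ chooses $x$ in a non-empty set $A_i(h)\subseteq\mathbb R^{N_i}$, and $H_{i+1}$ is the set of the resulting pairs $(h,x)$. The set of plays is $Z=H_{k+1}\subseteq\mathbb R^N$, where $N=\sum_i N_i$. Player $i$ has cost $f_i:Z\to\mathbb R$.

We write $Z(h)$ for the plays that extend $h$, and $z_{<i}$ for the first $i-1$ moves of $z$. The game is *continuous* if the $f_i$ are continuous and each $A_i$ is continuous and compact-valued on $H_i$.

Set $\mathcal E^\varepsilon(z)=\{z\}$ for $z\in Z$. For $h\in H_i$, set
$$v^\varepsilon(h)=\inf_{x\in A_i(h)}\ \sup_{z\in\mathcal E^\varepsilon(h,x)}f_i(z),\qquad 
\mathcal E^\varepsilon(h)=\Big\{z\in\bigcup_{x\in A_i(h)}\mathcal E^\varepsilon(h,x): f_i(z)\le v^\varepsilon(h)+\varepsilon\Big\}.$$
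Let $\mathcal E^\varepsilon(\Gamma)=\mathcal E^\varepsilon(\emptyset)$, and omit $\varepsilon$ when it is $0$. For $k=2$ this is the definition above, so we still call the elements of $\mathcal E(\Gamma)$ LSEs.

This is the usual backward recursion on equilibrium paths [14, 16]. Every pure SPNE-outcome belongs to $\mathcal E(\Gamma)$. In a continuous game the converse holds, because each deviation can be followed by the continuation that is worst for the deviator. Our proofs use only the recursion.

## 3 Necessary and sufficient conditions

In this section games have two levels, actions lie in compact metric spaces $\mathbf X$ and $\mathbf Y$, and each cost is a bounded function on $\mathbf X\times\mathbf Y$. The limit game $\Gamma$ is *continuous*: $X$ is compact, $\mathcal Y$ is continuous and compact-valued, and $l,f$ are continuous. The games $\Gamma_n$ are otherwise arbitrary.

### 3.1 Robust stability

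A *tilt* is a pair $(a,b)$ of continuous functions on $\mathbf X\times\mathbf Y$. We write $\Gamma+(a,b)=\langle X,\mathcal Y,l+a,f+b\rangle$. The assumptions of Theorem 2.1 are unaffected by tilts, which suggests the following definition.

**Definition 3.1** The sequence $(\Gamma_n)$ is *robustly stable* for $\Gamma$ if
$$\operatorname{Limsup}\mathcal E^{\varepsilon_n}(\Gamma_n+(a,b))\subseteq\mathcal E(\Gamma+(a,b))$$
for every tilt $(a,b)$ and every sequence $0\le\varepsilon_n\to0$.

For continuous games, the definition can be stated with exact equilibria only. The underlying exchange of perturbations for approximate equilibria is familiar from Fudenberg and Levine [13].

**Proposition 3.1.** *If every $\Gamma_n$ is continuous, then $(\Gamma_n)$ is robustly stable for $\Gamma$ if and only if*
$$\operatorname{Limsup}\mathcal E(\Gamma_n+(a_n,b_n))\subseteq\mathcal E(\Gamma+(a,b))$$
*whenever the tilts $(a_n,b_n)$ converge uniformly to $(a,b)$.*

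*Proof.* If $\|a\|,\|b\|\le\varepsilon$, then $\mathcal E(G+(a,b))\subseteq\mathcal E^{2\varepsilon}(G)$ for every game $G$. This gives the direct implication.

For the converse it suffices to show, for a continuous game $G=\langle X,\mathcal Y,l,f\rangle$, that $\mathcal E^\varepsilon(G)=\mathcal E(G+(a,b))$ for some tilt with $\|a\|,\|b\|\le\varepsilon$. Extend $\tau(x)=\min_{\mathcal Y(x)}f(x,\cdot)$ continuously to $\mathbf X$, and set
$$b=\min\{\varepsilon,(\tau+\varepsilon-f)^+\},\qquad a=\min\{\varepsilon,(v^\varepsilon+\varepsilon-l)^+\}.$$
The best replies for $f+b$ form the set $\Psi^\varepsilon(x)$. Moreover $l+a=\zeta\circ l$, where $\zeta$ is continuous and nondecreasing, so the new pessimistic value is $\zeta(v^\varepsilon)$. Finally, $\zeta(t)\le\zeta(v^\varepsilon)$ exactly when $t\le v^\varepsilon+\varepsilon$. □

### 3.2 Characterization and related results

We use the following facts on epi-convergence in a compact metric space [9, Chapters 6–8]. Every sequence of functions has an epi-convergent subsequence, and the sequence epi-converges if all such subsequences have the same limit. If $F_n$ epi-converges to $F$, then $F$ is lower semicontinuous, $\inf F_n\to\min F$, and $F_n+a$ epi-converges to $F+a$ for every continuous $a$. If also $\min F$ is finite, every minimizer of $F$ is a limit of $\eta_n$-minimizers of $F_n$, with $0<\eta_n\to0$.

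**Lemma 3.1.** *Let $K$ be a compact metric space and let $F:K\to(-\infty,+\infty]$ be lower semicontinuous and not identically $+\infty$.*

i) *Every point at which $F$ is finite minimizes $F+a$ for some continuous $a$.*

ii) *Let $S\subseteq K$. If $\arg\min_K(F+a)\subseteq\arg\min_S a$ for every continuous $a$, then $F=\min F$ on $S$ and $F=+\infty$ outside $S$.*

*Proof.* i) Let $F(z)<+\infty$. The function equal to $F(z)$ at $z$ and to $\min F$ elsewhere is upper semicontinuous. It lies below the lower semicontinuous function $\min\{F,F(z)\}$. By the insertion theorem [24], some continuous function $-a$ lies between the two. Then $F+a\ge0$, with equality at $z$.

ii) By i), $F=+\infty$ outside $S$. Suppose that $F(z')>\min F$ at some $z'\in S$. Then $F\ge\min F+\gamma$ on a neighborhood of $z'$, for some $\gamma>0$. Take a continuous $a:K\to[-\gamma,0]$ that vanishes outside this neighborhood and equals $-\gamma$ at $z'$. A minimizer $z$ of $F$ also minimizes $F+a$, but $a(z)=0>a(z')$, a contradiction. □

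Our conditions involve the errors $l_n-l$ and $f_n-f$. For $x\in X_n$ and $y\in\mathcal Y_n(x)$, let
$$r_n(x,y)=(f_n-f)(x,y)-\inf_{\mathcal Y_n(x)}(f_n-f)(x,\cdot),$$
and let $r_n(x,y)=+\infty$ for $y\notin\mathcal Y_n(x)$. Set $\Phi_n^T(x)=\{y:r_n(x,y)\le T\}$.

**Theorem 3.1.** *Let $\Gamma$ be continuous, and consider the following conditions.*

$\mathcal C_1$) $\operatorname{Lim}X_n=X$.

$\mathcal C_2$) *$\operatorname{Lim}\Phi_n^T(x_n)=\mathcal Y(x)$ whenever $T\in(0,+\infty)$, $x_n\in X_n$ and $x_n\to x\in X$.*

$\mathcal C_3$) *For all $x\in X$ and $\eta>0$ there is $T>0$ such that, for all large $n$,*
$$\inf_{\substack{\xi\in X_n\\ \operatorname{dist}(\xi,x)<\eta}}\ \sup_{y\in\Phi^T_n(\xi)}(l_n-l)(\xi,y)\ \le\ \inf_{\xi\in X_n}\ \inf_{y\in\Phi_n^T(\xi)}(l_n-l)(\xi,y)+\eta .$$

*Then:*

i) *$\mathcal C_1$)–$\mathcal C_3$) imply that $(\Gamma_n)$ is robustly stable for $\Gamma$;*

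ii) *the converse holds if $X$ has at least two points and $\sup_n\|l_n\|<+\infty$.*

*Proof.* Subtracting the tilt $(l,f)$ from all the games, we may assume that $l=f=0$. Let $\Psi_b(x)=\arg\min_{\mathcal Y(x)}b(x,\cdot)$ for $x\in X$. Its graph is closed, by Berge's maximum theorem. Let $\Psi^\varepsilon_{n,b}$ denote the map $\Psi^\varepsilon$ of $\Gamma_n+(a,b)$. Robust stability passes to subsequences, and so does the conjunction of $\mathcal C_1$)–$\mathcal C_3$).

*Proof of i).* Fix a tilt $(a,b)$ and $\varepsilon_n\to0$. By monotonicity we may take $\varepsilon_n>0$.

*Claim 1: if $y_n\in\Psi_{n,b}^{\varepsilon_n}(x_n)$ and $(x_n,y_n)\to(x,y)$ along a subsequence, then $x\in X$, $y\in\Psi_b(x)$ and $r_n(x_n,y_n)\to0$.*

We have $x\in X$ by $\mathcal C_1$). Since $r_n(x_n,y_n)\le2\|b\|+\varepsilon_n$, condition $\mathcal C_2$) gives $y\in\mathcal Y(x)$. Given $y'\in\mathcal Y(x)$ and $T>0$, choose $y_n'\in\Phi_n^T(x_n)$ converging to $y'$. Then
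$$r_n(x_n,y_n)+b(x_n,y_n)\le T+b(x_n,y'_n)+\varepsilon_n .$$
As $T$ is arbitrary, $\limsup r_n(x_n,y_n)+b(x,y)\le b(x,y')$. Hence $y\in\Psi_b(x)$, and the choice $y'=y$ gives $r_n(x_n,y_n)\to0$. This proves the claim.

Now let $z_n\in\mathcal E^{\varepsilon_n}(\Gamma_n+(a,b))$ converge to $z$ along a subsequence. By Claim 1, $z$ is in the graph of $\Psi_b$ and $r_n(z_n)\to0$. Fix $x'\in X$ and $\eta>0$, and take $T$ from $\mathcal C_3$). For large $n$ there is $x_n'\in X_n$ within $\eta$ of $x'$ such that
$$l_n(x_n',y)\le l_n(z_n)+2\eta\quad\text{for all }y\in\Phi_n^T(x_n').$$
By the definition of $\mathcal E^{\varepsilon_n}$, there is $y_n'\in\Psi_{n,b}^{\varepsilon_n}(x_n')$ with
$$(l_n+a)(z_n)\le(l_n+a)(x_n',y_n')+2\varepsilon_n .$$
Along a further subsequence, $(x_n',y_n')$ converges to a point $z^\eta$. By Claim 1, $z^\eta$ is in the graph of $\Psi_b$, and $y'_n\in\Phi_n^T(x_n')$ for large $n$. The last two inequalities then give $a(z)\le a(z^\eta)+2\eta$.

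As $\eta\to0$, the points $z^\eta$ have a cluster point $(x',y')$ with $y'\in\Psi_b(x')$ and $a(z)\le a(x',y')$. Since $x'$ is arbitrary, $z\in\mathcal E(\Gamma+(a,b))$.

*Proof of ii).* As in the variational theory of optimal control [4], we merge the leader's cost with the constraint. Given $b$ and $0<\varepsilon_n\to0$, let $F_n$ equal $l_n$ on the graph of $\Psi_{n,b}^{\varepsilon_n}$ and $+\infty$ elsewhere. Let $F$ be the epi-limit of a subsequence. By the uniform bound on $l_n$, $\min F$ is finite.

*Claim 2: $\arg\min(F+a)\subseteq\mathcal E(\Gamma+(a,b))$ for every continuous $a$.*

The number $\inf(F_n+a)$ is at most the value $v^{\varepsilon_n}$ of $\Gamma_n+(a,b)$. So every $\eta_n$-minimizer of $F_n+a$ belongs to $\mathcal E^{\max\{\varepsilon_n,\eta_n\}}(\Gamma_n+(a,b))$. Robust stability gives the claim.

Every cluster point of the graphs of $\Psi_{n,b}^{\varepsilon_n}$ is a point at which some such $F$ is finite. By Lemma 3.1 i) and Claim 2,
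$$\operatorname{Limsup}\operatorname{graph}\Psi_{n,b}^{\varepsilon_n}\subseteq\operatorname{graph}\Psi_b.\tag{2}$$
In particular, $\operatorname{Limsup}X_n\subseteq X$.

*Claim 3: $\mathcal C_2$) holds.*

Let $x_n\in X_n$ converge to $x$, and let $R$ be the epi-limit of a subsequence of $r_n(x_n,\cdot)$. Then $\min R=0$. For a continuous $b$ depending only on $y$, (2) gives $\arg\min(R+b)\subseteq\arg\min_{\mathcal Y(x)}b$. By Lemma 3.1 ii), $R$ is $0$ on $\mathcal Y(x)$ and $+\infty$ elsewhere. The whole sequence therefore epi-converges to this function, which implies $\mathcal C_2$).

*Claim 4: $\mathcal C_1$) and $\mathcal C_3$) hold.*

Take $b=0$, so that $\Psi_{n,0}^{\varepsilon}=\Phi_n^\varepsilon$. The function $p(x)=\min_yF(x,y)$ is lower semicontinuous. If $a$ depends only on $x$, Claim 2 gives $\arg\min(p+a)\subseteq\arg\min_Xa$. By Lemma 3.1 ii),
$$p=\min F\quad\text{on }X.\tag{3}$$
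In particular $p$ is finite on $X$. So every subsequence has a further subsequence along which $X\subseteq\operatorname{Liminf}X_n$, and $\mathcal C_1$) follows.

Suppose that $\mathcal C_3$) fails for $x'\in X$ and $\eta>0$. Then, along a subsequence, there are $0<\varepsilon_n\to0$ such that
$$\sup_{y\in\Phi_n^{\varepsilon_n}(\xi)}l_n(\xi,y)\ge\inf F_n+\eta\quad\text{for all }\xi\in X_n\text{ with }\operatorname{dist}(\xi,x')<\eta .$$
We may assume that $F_n$ epi-converges to $F$. Choose $x\in X\setminus\{x'\}$. Let $a:\mathbf X\to[-\eta,0]$ be continuous, equal to $-\eta$ at $x'$, and zero both at $x$ and outside the open $\eta$-ball around $x'$. Then the value $v^{\varepsilon_n}$ of $\Gamma_n+(a,0)$ is at least $\inf F_n$.

By (3), $F$ has a minimizer $z=(x,y)$. Hence there are $z_n\to z$ with $(F_n+a)(z_n)-\inf F_n\to0$. For large $n$ these points belong to $\mathcal E^{\varepsilon'_n}(\Gamma_n+(a,0))$, for suitable $\varepsilon'_n\to0$. So $z\in\mathcal E(\Gamma+(a,0))$, which is impossible because $a(x)>a(x')$. □

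**Remark 3.1** Theorem 3.1 contains Theorem 2.1, even when $X$ is unbounded. Under the assumptions of the latter, let LSEs $(\bar x_n,\bar y_n)$ converge to $(\bar x,\bar y)$. Given $x\in X$, choose $x_n\in X_n$ converging to $x$ and restrict the leader to $\{\bar x_n,x_n\}$. The pairs $(\bar x_n,\bar y_n)$ remain LSEs. The restricted games lie in a compact set, on which the costs converge uniformly to continuous limits, so $\mathcal C_1$)–$\mathcal C_3$) hold. Hence $\bar y\in\Psi^0(\bar x)$ and $l(\bar x,\bar y)\le\sup_{\Psi^0(x)}l(x,\cdot)$.

**Example 3.1** Let $X_n=X=[0,1]$, $\mathcal Y\equiv[0,1]$ and $\mathcal Y_n\equiv[0,2]$. For continuous $l$ and $f$, set
$$f_n=f+n(y-1)^++\sin^2(ny),\qquad l_n=l+\sin^2(nx)-x\sin^2(ny).$$
Neither cost converges pointwise, and $\mathcal Y_n$ does not converge to $\mathcal Y$. However, $\Phi_n^T(x)$ lies in $[0,1+T/n]$ and contains the multiples of $\pi/n$ in $[0,1]$, so $\mathcal C_2$) holds. Condition $\mathcal C_3$) holds with $T=\eta$, by taking for $\xi$ a multiple of $\pi/n$. The sequence is therefore robustly stable.

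## 4 From stability to rates

We first define the size of a perturbation, by the iterated Hausdorff construction used for transition systems [11]. Let $\Gamma$ and $\Gamma'$ be $k$-level games with the same dimensions. For plays $z$ of $\Gamma$ and $z'$ of $\Gamma'$, let
$$\Delta(z,z')=\max\Big\{|z-z'|,\ \max_i|f_i(z)-f_i'(z')|\Big\}.$$
For histories $h\in H_i$ and $h'\in H'_i$, let
$$\Delta(h,h')=\max\Big\{\sup_x\inf_{x'}\Delta((h,x),(h',x')),\ \sup_{x'}\inf_x\Delta((h,x),(h',x'))\Big\},$$
where $x\in A_i(h)$ and $x'\in A_i'(h')$. Finally, let $\Delta(\Gamma,\Gamma')=\Delta(\emptyset,\emptyset)$.

If only the costs change, then $\Delta(\Gamma,\Gamma')\le\max_i\|f_i-f_i'\|$. Suppose instead that the $A_i$ and $f_i$ are defined and Lipschitz on the whole space, and that the action sets (in Hausdorff distance) and the costs change by at most $\delta$. Matching the moves one at a time then gives $\Delta(\Gamma,\Gamma')=O(\delta)$.

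**Definition 4.1** A function is *piecewise polynomial of degree $d$* if it is continuous and agrees at each point with one of finitely many polynomials of degree at most $d$. A *game of degree $d$* is a continuous $k$-level game with
$$A_i(h)=\{x\in[0,1]^{N_i}:g_i(h,x)\le0\},$$
where all the $g_i$ and $f_i$ are piecewise polynomial of degree $d$ on the corresponding unit cubes.

Since maxima and minima are allowed, one function $g_i$ can encode any finite number of polynomial inequalities, equalities and discrete choices.

### 4.1 A merit function

Let $\Gamma$ be a continuous game. Choose $B>0$ with $|f_i|\le B$ on $Z$ for all $i$, and let $I_i=[-B,2iB]$. Set $\mu_{k+1}=0$ and, for $i=k,\dots,1$,
$$\theta_i(h,t)=\max_{x\in A_i(h)}\ \min_{z\in Z(h,x)}\max\{t-f_i(z),\mu_{i+1}(z)\}\qquad(h\in H_i,\ t\in I_i),$$
$$\mu_i(z)=\min_{t\in I_i}\max\{f_i(z)-t,\ \theta_i(z_{<i},t),\ \mu_{i+1}(z)\}\qquad(z\in Z).$$
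These functions are nonnegative, and they are continuous by Berge's theorem.

**Lemma 4.1.** *Let $\Gamma$ be continuous.*

i) *For $h\in H_i$, we have $\mathcal E(h)=\{z\in Z(h):\mu_i(z)=0\}\ne\emptyset$. For $i\le k$, $\theta_i(h,t)=0$ if and only if $t\le v(h)$.*

ii) *Let $\Gamma'$ be any game with $\Delta(\Gamma,\Gamma')<\delta$, and let $z'\in\mathcal E^\varepsilon(\Gamma')$. There is $z\in Z$ with $|z-z'|<\delta$ and $\mu_1(z)\le2\delta+\varepsilon$.*

*Proof.* Both parts use backward induction, the case $i=k+1$ being trivial.

i) The equality $\theta_i(h,t)=0$ says that each of the compact sets $\mathcal E(h,x)$ contains a play with $f_i\ge t$. This means $t\le v(h)$. Hence $\mu_i(z)=0$ exactly when $\mu_{i+1}(z)=0$ and $f_i(z)\le v(h)$. Any minimizer of $f_i$ on the non-empty compact set $\{z\in Z(h):\mu_{i+1}(z)=0\}$ has these properties.

ii) We show that, if $h\in H_i$, $\Delta(h,h')<\delta$ and $z'\in\mathcal E^\varepsilon(h')$, then some $z\in Z(h)$ satisfies $\Delta(z,z')<\delta$ and $\mu_i(z)\le2\delta+\varepsilon$. Match the $i$-th move of $z'$ with a move in $A_i(h)$, keeping $\Delta<\delta$. The induction hypothesis gives $z\in Z(h)$ with $\Delta(z,z')<\delta$ and $\mu_{i+1}(z)\le2\delta+\varepsilon$.

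Let $\xi\in A_i(h)$, and choose $\xi'\in A_i'(h')$ with $\Delta((h,\xi),(h',\xi'))<\delta$. Then
$$\sup_{\mathcal E^\varepsilon(h',\xi')}f_i'\ \ge\ f_i'(z')-\varepsilon\ >\ f_i(z)-\delta-\varepsilon .$$
Apply the induction hypothesis to a play of $\mathcal E^\varepsilon(h',\xi')$ whose cost $f_i'$ exceeds the last number. This gives $\tilde z\in Z(h,\xi)$ with $\mu_{i+1}(\tilde z)\le2\delta+\varepsilon$ and $f_i(z)-f_i(\tilde z)\le2\delta+\varepsilon$. Thus $\theta_i(h,f_i(z))\le2\delta+\varepsilon$. Taking $t=f_i(z)$ in the definition of $\mu_i$ completes the proof. □

### 4.2 The upper bound

It remains to bound $\operatorname{dist}(z,\mathcal E(\Gamma))$ in terms of $\mu_1(z)$. In this subsection a *box* is a product of compact intervals of positive length. A real function $\varphi$ on a box has *type $(D,s)$* if its graph is covered by the zero sets of $s$ nonzero real polynomials of degree at most $D$.

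Piecewise polynomial functions of degree $d$ have type $(d,s)$ for some $s$. The maximum and the minimum of two functions of types $(D,s)$ and $(D,s')$ have type $(D,s+s')$.

We need the discriminant of several polynomials [21, Section 3]. Let $D\ge2$ and $1\le q\le\nu+1$. There is a nonzero homogeneous real polynomial $\operatorname{Disc}$, in the coefficients of $q$ polynomials of degree at most $D$ on $\mathbb R^\nu$, that vanishes whenever they have a common zero at which their gradients are linearly dependent. Its degree is
$$(\nu+1)\binom{\nu}{q-1}D^{q-1}(D-1)^{\nu+1-q}\le3^{\nu+1}D^\nu.\tag{4}$$
The deformation in the next proof follows the idea of Canny's generalized characteristic polynomial [5].

**Lemma 4.2.**

i) *A finite pointwise limit of functions of type $(D,s)$ has type $(D,s)$.*

ii) *Let $W$ and $Y\subseteq\mathbb R^\nu$ be boxes, and let $\varphi$ be continuous and of type $(D,s)$ on $W\times Y$, with $D\ge2$. Then $\min_{y\in Y}\varphi(\cdot,y)$ and $\max_{y\in Y}\varphi(\cdot,y)$ have type $((3D)^{\nu+1},3^{s+2\nu})$.*

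*Proof.* i) Normalize the coefficient vectors of the $s$ polynomials, and pass to a subsequence along which they converge. The limits are nonzero, and their product vanishes on the graph of the limit function.

ii) By a change of sign it suffices to treat $\psi(w)=\min_y\varphi(w,y)$. Let $\mathcal P$ consist of the $s$ polynomials $P(w,y,t)$ that cover the graph of $\varphi$, together with the $2\nu$ affine functions that define the facets of $Y$.

For each $P\in\mathcal P$ choose a polynomial $Q_P(y)$ of degree at most $D$ that is positive on $Y$. The admissible choices form a non-empty open set. So we can also require $\operatorname{Disc}((Q_P)_{P\in J})\ne0$ for all $J\subseteq\mathcal P$ with $1\le|J|\le\nu+1$. For each such $J$ and each $e\in\{\pm1\}^J$, set
$$G_{J,e}(w,t,\sigma)=\operatorname{Disc}\big((e_PP(w,\cdot,t)-\sigma Q_P)_{P\in J}\big).$$
By (4), this polynomial has degree at most $(3D)^{\nu+1}$. It is nonzero, since its leading coefficient in $\sigma$ is $\pm\operatorname{Disc}((Q_P)_{P\in J})$. Let $\tilde G_{J,e}$ be its quotient by the highest power of $\sigma$ that divides it. There are at most $3^{s+2\nu}$ polynomials $\tilde G_{J,e}(w,t,0)$, all nonzero. We show that their zero sets cover the graph of $\psi$.

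By continuity it suffices to consider $w_0\in\operatorname{int}W$. For $\sigma>0$ let
$$U_\sigma=\{(w,y,t)\in\operatorname{int}W\times Y\times\mathbb R:\ t\ge\varphi(w,y),\ |P(w,y,t)|\ge\sigma Q_P(y)\ \text{for all }P\in\mathcal P\},$$
and let $V_\sigma$ be its projection on the variables $(w,t)$. As $Y$ is compact, $V_\sigma$ is closed in $\operatorname{int}W\times\mathbb R$. No $P$ vanishes on $U_\sigma$, so its points satisfy $y\in\operatorname{int}Y$ and $t>\varphi(w,y)$. In particular $(w_0,\psi(w_0))\notin V_\sigma$.

Let $O\subseteq\operatorname{int}W\times\mathbb R$ be an open ball centered at $(w_0,\psi(w_0))$. The conditions $(w,t)\in O$, $y\in\operatorname{int}Y$ and $t>\varphi(w,y)$ define a non-empty open set, which contains a point where no $P$ vanishes. Thus $O$ meets $V_\sigma$ for all small $\sigma$. Since $O$ is connected, it contains a point $(w,t)\in V_\sigma$ that is not interior to $V_\sigma$.

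Choose $y$ with $(w,y,t)\in U_\sigma$. Consider those $P$ for which $|P|=\sigma Q_P$ at this point, and let $e_P$ be their signs. Suppose that there are none, or that the $y$-gradients of the functions $e_PP-\sigma Q_P$ are linearly independent. By the implicit function theorem, for all nearby $(w',t')$ these equalities can be kept by a small change of $y$. The other constraints are strict, so $(w,t)$ would be interior to $V_\sigma$.

Hence some family $J$ of at most $\nu+1$ of these gradients is dependent, and $\tilde G_{J,e}(w,t,\sigma)=0$. Now let the radius of $O$ and $\sigma$ tend to $0$. Some pair $(J,e)$ occurs infinitely often, and for it $\tilde G_{J,e}(w_0,\psi(w_0),0)=0$. □

We apply this lemma to the function
$$m(w,\rho)=\min_{z\in Z}\max\{|z-w|-\rho,\ \mu_1(z)\},\qquad(w,\rho)\in[-1,2]^N\times[0,1].$$
It vanishes exactly when the closed ball of center $w$ and radius $\rho$ contains an LSE. The main step is to compute $m$ with a single block of at most $N_i+1$ variables at each level $i$.

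**Lemma 4.3.** *If $\Gamma$ has degree $d\ge2$, then $m$ has type $(\alpha,s)$ for some $s$, where $\alpha=(6d)^{2(N_1+2)\cdots(N_k+2)}$.*

*Proof. Step 1: a recursion for $m$.* Let $\varphi(z,p)$ be piecewise polynomial of degree $d$, where the parameter $p$ ranges in a box. For $u\in I_i$ and $h\in H_i$ set
$$\varphi^{[i]}(z,p,u)=\max\{\varphi(z,p),f_i(z)-u\},\qquad R_i\varphi(h,p)=\min_{z\in Z(h)}\max\{\varphi(z,p),\mu_{i+1}(z)\}.$$
The function $\varphi^{[i]}$ is again piecewise polynomial of degree $d$. Interchanging two minima gives
$$\min_{z\in Z(h)}\max\{\varphi(z,p),\mu_i(z)\}=\min_{u\in I_i}\max\{\theta_i(h,u),R_i\varphi^{[i]}(h,p,u)\}.\tag{5}$$
Let $\chi_i(z,t)=t-f_i(z)$ for $t\in I_i$. We claim that, for $i<k$,
$$R_i\varphi(h,p)=\min_{x\in A_i(h),\,u\in I_{i+1}}\max\{\theta_{i+1}(h,x,u),\ R_{i+1}\varphi^{[i+1]}(h,x,p,u)\},\tag{6}$$
$$\theta_i(h,t)=\max_{x\in A_i(h),\,u\in I_{i+1}}\min\{\theta_{i+1}(h,x,u),\ R_{i+1}\chi_i^{[i+1]}(h,x,t,u)\}.\tag{7}$$
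Formula (6) follows from (5) at level $i+1$.

For (7), fix $h,x,t$, and call the two functions in braces $\lambda_1(u)$ and $\lambda_2(u)$. They are continuous and nonnegative, $\lambda_1$ is nondecreasing, and $\lambda_2$ is nonincreasing. At $u=-B$, Lemma 4.1 i) gives $\lambda_1=0\le\lambda_2$. At $u=2(i+1)B$ we have $\lambda_1\ge(2i+1)B$, whereas a play in $\mathcal E(h,x)$ shows that $\lambda_2\le t+B\le(2i+1)B$. So the two functions meet, and
$$\min_u\max\{\lambda_1,\lambda_2\}=\max_u\min\{\lambda_1,\lambda_2\}.$$
Together with (5) at level $i+1$, this proves (7).

The recursion ends with
$$R_k\varphi=\min_{x\in A_k(h)}\max\{\varphi,0\},\qquad\theta_k=\max_{x\in A_k(h)}\max\{\chi_k,0\}.\tag{8}$$
Finally, (5) with $\varphi_0(z,w,\rho)=|z-w|-\rho$ gives
$$m(w,\rho)=\min_{u\in I_1}\max\{\theta_1(u),R_1\varphi_0^{[1]}(w,\rho,u)\}.\tag{9}$$

*Step 2: the penalized recursion.* Substituting (6)–(8) into (9) gives a finite expression for $m$. Fix $T_1,\dots,T_k>0$, and make the following replacements at each level $i$, with no variable $u$ at level $k$:
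$$\min_{x\in A_i(h),\,u}F\quad\text{becomes}\quad\min_{x\in[0,1]^{N_i},\,u}\max\{F,\ T_i^2g_i-T_i\},$$
$$\max_{x\in A_i(h),\,u}F\quad\text{becomes}\quad\max_{x\in[0,1]^{N_i},\,u}\min\{F,\ T_i-T_i^2g_i\}.$$
All intermediate functions are now continuous on boxes. Set $D_{k+1}=d$ and $D_i=(3D_{i+1})^{N_i+2}$. By Lemma 4.2 ii), the functions of level $i$ have type $(D_i,s_i)$, and the whole expression has type $((3D_1)^2,s)$. The numbers $s_i$ and $s$ do not depend on $T_1,\dots,T_k$.

Since $6\le2^{N_i+2}$, we have $6D_i\le(6D_{i+1})^{N_i+2}$. It follows that $(3D_1)^2\le\alpha$.

*Step 3: removing the penalties.* Fix a continuous $F$. We show that, as $T_i\to+\infty$, the penalized minimum converges to the constrained one, uniformly in $h\in H_i$ and in the parameters.

For $T_i>\|F\|$ the penalty has no effect at feasible points. So the penalized minimum is at most the constrained one, and its minimizers satisfy $g_i<2/T_i$. Along any convergent sequence of histories and parameters with $T_i\to+\infty$, the cluster points of these minimizers are therefore feasible. Hence the lower limit of the penalized minima is at least the constrained minimum at the limit. The constrained minimum is continuous and $H_i$ is compact, so the convergence is uniform. Maxima are treated in the same way.

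Now let $T_1\to+\infty$, then $T_2\to+\infty$, and so on. At the $i$-th step the later levels are fixed. The earlier levels have already been restored, so they use only histories in $H_i$, and their operations are nonexpansive in the supremum norm. Each step is thus a pointwise limit, and the last one yields $m$. Lemma 4.2 i) completes the proof. □

**Theorem 4.1.** *Let $\Gamma$ be a $k$-level game of degree $d\ge2$, and let $\alpha=(6d)^{2(N_1+2)\cdots(N_k+2)}$. There is a constant $C$, depending only on $\Gamma$, such that*
$$\operatorname{dist}(z',\mathcal E(\Gamma))\le C\,(\Delta(\Gamma,\Gamma')+\varepsilon)^{1/\alpha}$$
*for every $k$-level game $\Gamma'$ with the same dimensions, every $\varepsilon\ge0$ with $\Delta(\Gamma,\Gamma')+\varepsilon\le1$, and every $z'\in\mathcal E^\varepsilon(\Gamma')$.*

*Proof.* The first claim rests on an elementary inequality of Remez type.

*Claim 1: there is $c>0$ such that $\max_Km\ge c\,r^\alpha$ for every axis-parallel cube $K$ of side $r\le1$, in the domain of $m$, on which $m>0$.*

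Write $\omega=(w,\rho)$, and let $P_1(\omega,t),\dots,P_s(\omega,t)$ be given by Lemma 4.3. Divide each by the highest power of $t$ that divides it. The quotients still cover the part of the graph where $m>0$, and their restrictions $p_j(\omega)$ to $t=0$ are nonzero polynomials. Since $m$ is bounded, there is $C_1$ such that
$$\min_j|p_j(\omega)|\le C_1m(\omega)\quad\text{whenever }m(\omega)>0.$$

Write $K=\omega_K+r[0,1]^{N+1}$. The top-degree part of $u\mapsto p_j(\omega_K+ru)$ is that of $p_j$ multiplied by $r^{\deg p_j}$. Its coefficient vector therefore has norm at least $c_0r^\alpha$, with $c_0>0$ independent of $K$.

Consider the quantity $\max_{u\in[0,1]^{N+1}}\min_j|q_j(u)|$, as a function of $s$ polynomials $q_j$ of degree at most $\alpha$ and norm one. It is continuous and positive on a compact set, so it is at least some $c_1>0$. Consequently $C_1\max_Km\ge c_0c_1r^\alpha$.

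*Claim 2: $\operatorname{dist}(z,\mathcal E(\Gamma))\le4(\mu_1(z)/c)^{1/\alpha}$ for all $z\in Z$.*

Let $\operatorname{dist}(z,\mathcal E(\Gamma))=4r>0$, so that $r\le1/4$. Take
$$K=\{w:|w-z|\le r/2\}\times[r,2r].$$
For $(w,\rho)\in K$, the ball of center $w$ and radius $\rho$ contains $z$ and contains no LSE. Thus $0<m\le\mu_1(z)$ on $K$, and Claim 1 gives $\mu_1(z)\ge c\,r^\alpha$.

By Lemma 4.1 ii) and Claim 2, for every $\delta>\Delta(\Gamma,\Gamma')$,
$$\operatorname{dist}(z',\mathcal E(\Gamma))\le\delta+4\big((2\delta+\varepsilon)/c\big)^{1/\alpha}.$$
Letting $\delta$ decrease to $\Delta(\Gamma,\Gamma')$ proves the theorem. □

Section 5 of [7] asks about the stability of *lower Stackelberg–Nash equilibria* (LSNEs). These are defined like LSEs, with the best replies replaced by the Nash equilibria of several followers. Theorem 4.1 gives a quantitative answer in the following case.

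**Corollary 4.1.** *Consider one leader with $N_1$ variables and finitely many followers with $M$ variables in total. Suppose that the action sets are fixed, that sets and costs are as in Definition 4.1 with $d\ge2$, and that the followers have a Nash equilibrium after every action of the leader. Perturb the costs by continuous functions of norm at most $\delta$, keeping the last property. Then every perturbed LSNE is within $C\delta^{1/\alpha}$ of an original one, where $\alpha=(6d)^{2(N_1+2)(M+2)^2}$ and $C$ depends only on the original problem.*

*Proof.* Let $\phi_j$ be the cost of follower $j$. Form a three-level game whose moves are the leader's action $x$ and two profiles $y,y'$ of the followers. Let $f_1=l(x,y)$, and let $f_2=-f_3$ be the Nikaido–Isoda function [22]
$$\sum_j\big[\phi_j(x,y)-\phi_j(x,y'_j,y_{-j})\big].$$
Its maximum over $y'$ is nonnegative, and it vanishes exactly when $y$ is a Nash equilibrium. So the LSEs of this game project onto the LSNEs, both before and after the perturbation. The two three-level games are at distance $O(\delta)$. Theorem 4.1 gives the result for small $\delta$, and boundedness gives it for the others. □

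### 4.3 The lower bound

We start from the chain $c_j=c_{j-1}^d$, the standard example of a large Łojasiewicz exponent [1, Example 1]. We nest such chains by the device of Davenport and Heintz [10]: one player proposes intermediate values, and the next one chooses which step to check.

An *$i$-chain* from $a$ to $b$ is a vector $c=(c_0,\dots,c_{N_i})\in[0,1]^{N_i+1}$ with $c_0=a$ and $c_{N_i}=b$. Its *links* are the pairs $(c_{j-1},c_j)$. Set $V^\pm_{k+1}(a,b)=a^d-b$ and
$$V_i^+(a,b)=\max_c\min_jV^-_{i+1}(c_{j-1},c_j),\qquad V_i^-(a,b)=\min_c\max_jV^+_{i+1}(c_{j-1},c_j),$$
where $c$ ranges over the $i$-chains from $a$ to $b$. These functions are continuous. Let $E_{k+1}=d$ and $E_i=E_{i+1}^{N_i}$, and write $E=E_1=d^{N_1\cdots N_k}$.

**Lemma 4.4.** *The number $V_i^\pm(a,b)$ has the same sign (negative, zero or positive) as $a^{E_i}-b$. Moreover, $V_i^\pm(a,0)\le a^{E_i}$.*

*Proof.* We use backward induction. Let $e=E_{i+1}$ and $u_j=c_j^{1/e^j}$. The value of the $j$-th link has the sign of $c_{j-1}^e-c_j$, which is the sign of $u_{j-1}-u_j$. These differences add up to $a-b^{1/E_i}$.

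For every chain, the sign of this sum lies between the smallest and the largest sign of a link. For equally spaced $u_j$, every link has the sign of the sum. This proves the first assertion.

By induction, $V_i^\pm$ is also $1$-Lipschitz in $b$. Since $V_i^\pm(a,a^{E_i})=0$, the second assertion follows. □

**Theorem 4.2.** *Let $k\ge2$, $d\ge2$ and $N_1,\dots,N_k\ge1$. There are games $\Gamma_\delta$ of degree $d$, for $0\le\delta<1$, with the same history-independent action sets, such that:*

i) *$\Gamma_\delta$ differs from $\Gamma_0$ only in the cost of player 2, and by at most $\delta$;*

ii) *for $\delta>0$, some LSE of $\Gamma_\delta$ is at distance at least $\frac13\delta^{1/E^2}$ from $\mathcal E(\Gamma_0)$, where $E^2=d^{2N_1\cdots N_k}$.*

*Proof.* Player 1 chooses a sign $\sigma\in\{+,-\}$ and a $1$-chain $c$ that ends at $0$, with $c_0$ free. Each player $i\ge2$ chooses a link of the preceding chain, and an $i$-chain from the first entry of that link to the second. Player 2 also chooses $\beta\in\{0,1\}$.

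Let $\sigma_i=(-1)^i\sigma$. Define the *score* $S$ as the minimum of $a^d-b$ over the links $(a,b)$ of the last chain if $\sigma_k=+$, and as the maximum if $\sigma_k=-$. Set $f_i=-\sigma_iS$ for $i\ge3$, and
$$(f_1,f_2)=\begin{cases}(S+\beta,\ -S)&\text{if }\sigma=+,\\ (c_0+\beta,\ \beta(S-\delta))&\text{if }\sigma=-.\end{cases}$$
Here and below, $c$ is the chain of player 1. Property i) is clear.

*Claim 1: $\Gamma_\delta$ is a game of degree $d$ with dimensions $N_1,\dots,N_k$.*

Each player uses $N_i-1$ coordinates for the interior points of a chain. The remaining coordinate of player 1 is $c_0/3$ if $\sigma=-$ and $(2+c_0)/3$ if $\sigma=+$. That of player $i\ge2$ ranges over a finite subset of $[0,1]$ and encodes the discrete choices. Take for $g_i$ the distance to the action set in the maximum norm, which is piecewise affine.

The set $Z$ is a finite disjoint union of products $Z_\lambda$ of compact intervals and points. On $Z_\lambda$, each cost agrees with a maximum or minimum $F_\lambda$ of polynomials of degree at most $d$. For large $L$, the function $\min_\lambda\big(F_\lambda+L\operatorname{dist}(\cdot,Z_\lambda)\big)$ extends this cost to the unit cube and is piecewise polynomial of degree $d$. This proves the claim.

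We now describe the equilibria after a move $(\sigma,c)$. Players $3,\dots,k$ alternately maximize and minimize $S$. By backward induction, after any move of player 2 all equilibrium continuations have the same score, namely the minimax value. Set
$$S^+(c)=\max_jV_2^+(c_{j-1},c_j),\qquad S^-(c)=\min_jV_2^-(c_{j-1},c_j).$$

- If $\sigma=+$, every play in $\mathcal E(\sigma,c)$ has $S=S^+(c)$, and both values of $\beta$ occur.
- If $\sigma=-$, the best cost of player 2 is $0$ with $\beta=0$ and $S^-(c)-\delta$ with $\beta=1$. So $\beta=1$ occurs in $\mathcal E(\sigma,c)$ exactly when $S^-(c)\le\delta$.

Over the chains with a given $c_0$, we have
$$\min S^+(c)=V_1^-(c_0,0),\qquad\max S^-(c)=V_1^+(c_0,0).\tag{10}$$
By Lemma 4.4, both numbers vanish if $c_0=0$ and lie in $(0,c_0^E]$ if $c_0>0$.

*Claim 2: every LSE of $\Gamma_0$ has $c_0=0$.*

For any $c_0>0$, player 1 can choose $\sigma=-$ and a chain with $S^-(c)>0$. This forces $\beta=0$ and costs her $c_0$. Her pessimistic value is therefore at most $0$, so every LSE has $f_1\le0$. If $\sigma=-$, this gives $c_0=0$. If $\sigma=+$, it gives $S^+(c)\le0$, and again $c_0=0$ by (10).

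*Claim 3: for $\delta>0$, the pessimistic value of player 1 in $\Gamma_\delta$ is at least $\delta^{1/E}$.*

If $\sigma=+$, her worst equilibrium cost is $S^+(c)+1\ge1$. If $\sigma=-$ and $c_0<\delta^{1/E}$, then $S^-(c)\le c_0^E<\delta$, so $\beta=1$ occurs and her worst cost is at least $1$. In the remaining case her cost is at least $c_0\ge\delta^{1/E}$. This proves the claim.

Finally, take $\sigma=+$ and $c_0=\delta^{1/E^2}$. By (10), there is a chain with $S^+(c)\le c_0^E=\delta^{1/E}$. By Claim 3, an equilibrium continuation with $\beta=0$ is an LSE of $\Gamma_\delta$. The coordinate that encodes $(\sigma,c_0)$ equals $(2+c_0)/3$ at this LSE. By Claim 2, it equals $0$ or $2/3$ at every LSE of $\Gamma_0$. This proves ii). □

Since $\Delta(\Gamma_0,\Gamma_\delta)\le\delta$, Theorems 4.1 and 4.2 give (1).

**Remark 4.1** For a bilevel problem with $N_1$ leader variables and $N_2$ follower variables, (1) reads
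$$d^{2N_1N_2}\le\alpha^*\le(6d)^{2(N_1+2)(N_2+2)}.$$
For $d=2$ and two variables per player it reads $2^{2^{k+1}}\le\alpha^*\le12^{2\cdot4^k}$. Thus $\alpha^*$ is doubly exponential in the number of levels, already for piecewise quadratic data.

## 5 Conclusions

We have sharpened both the assumptions and the conclusion of the stability theorem of [7]. For continuous two-level limit games, continuous convergence can be replaced by $\mathcal C_1$)–$\mathcal C_3$). Under the two side assumptions of Theorem 3.1 ii), nothing weaker gives robust stability. For continuous piecewise polynomial games with any number of levels, stability holds at a Hölder rate, and (1) determines $\log\alpha^*$ asymptotically.

Three questions remain. Theorem 3.1 does not cover discontinuous limit games or more than two levels. The games of Theorem 4.2 use discrete choices and piecewise polynomial costs, so better rates may hold for single polynomials on convex sets. Finally, we have no matching lower bound for Corollary 4.1.
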